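# The Optimal Rate of Sequential Stein Tests in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast evidence can be gathered against an unnormalized density by a test that knows only the score at the observations and a curvature bound $L$. In high dimension, the answer is a quantity $\Gamma$ strictly below the Kullback–Leibler divergence: the decrease in that divergence guaranteed by one Wasserstein proximal gradient step of size $1/L$. We construct anytime-valid tests whose wealth grows at rate $\Gamma$, and we prove nonasymptotic upper bounds for all score-based tests. For product models this yields a Chernoff–Stein lemma, in which $\Gamma$ is the exact error exponent for every sample size that is subexponential in the dimension. We also find the optimal rate of bets that evaluate the score $k$ times, and we relate $\Gamma$ to the Fisher divergence and the log-Sobolev constant.

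## 1 INTRODUCTION

A goodness-of-fit test asks whether observations $X_1,X_2,\ldots\sim Q$ follow a proposed distribution $P$. For energy-based models and Bayesian posteriors, the density $p$ is available only up to a constant, which is typically out of reach in high dimension. The score $s_p=\nabla\log p$ does not involve this constant. Stein tests therefore work with the pairs $(X_t,s_p(X_t))$.

Martinez-Taboada and Ramdas (2025) gave a sequential test of this kind, based on the kernelized Stein discrepancy (KSD). They turn a bound on the variation of the score into a lower bound on the Stein kernel, and hence into a valid bet. Their wealth grows exponentially under the alternative, at a rate that depends on the kernel and on the bound. A rate $r$ means that about $\log(1/\alpha)/r$ observations suffice to reject at level $\alpha$. The likelihood ratio, which needs the normalizing constant, has rate $\mathrm{KL}(Q\|P)$. How much of the gap is due to the design of the test, and how much is forced by using only the score?

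We answer this question when the available bound is $\nabla^2\log p\succeq -LI$. Define

$$c(x,y)=\log p(y)-\log p(x)-\langle s_p(x),y-x\rangle+\tfrac L2\|y-x\|^2\ \ge 0,$$

$$\Gamma=\mathrm{KL}(Q\|P)-\inf_{(X,Y):\,X\sim Q}\Big\{\mathrm{KL}(\mathrm{law}(Y)\|P)+\mathbb E\,c(X,Y)\Big\}.\tag{1}$$

Our contributions are the following.

- **A test with rate $\Gamma$.** We bet on moving each observation to a more likely place. No kernel, model sample or normalizing constant is needed.
- **A matching converse.** In high-dimensional product models, no score-based test has a larger rate unless it uses exponentially many observations. Nonasymptotic versions hold without product structure.
- **The value of further score evaluations.** For a bet that makes $k$ adaptive evaluations, the same formula holds with $c$ replaced by the cost of the cheapest $k$-step path.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the main theorems, Section 5 evaluates $\Gamma$, and Section 6 concludes. Proofs are in Appendix A.

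## 2 RELATED WORK

KSD tests originate with Liu et al. (2016) and Chwialkowski et al. (2016). Sequential versions based on betting (Shafer, 2021) were given by Zhou and Liu (2024) for bounded scores and by Martinez-Taboada and Ramdas (2025) for unbounded ones. Diao et al. (2024) computed the error exponents of a test based on the Hyvärinen score. Each of these works analyzes a particular statistic. Adibi et al. (2024) and Dombowsky et al. (2026) approach likelihood ratio performance, but they do so by simulating from the model.

For an arbitrary composite null, the optimal e-power is given by a reverse information projection (Larsson et al., 2025). Ram and Ramdas (2026) and Degenne and Serré (2026) identify the optimal rate as the sample size grows on a fixed space. Those results do not evaluate the projection for score-based tests, and Theorem 5 shows that in high dimension its value depends on the sample size. Oracle lower bounds are known for normalizing constants (Ge et al., 2020) and for sampling (Chewi et al., 2023). We know of no earlier determination of the optimal rate of score-based tests in high dimension.

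Several of our tools are borrowed. The change of variables behind our bets is that of targeted free energy perturbation (Jarzynski, 2002). Its linearization is the Stein operator (Liu and Wang, 2016), and for translations it gives the known sub-Gaussianity of the score (see Altschuler and Chewi, 2024). The cost $c$ defines a Bregman–Wasserstein divergence (Kainth et al., 2023), and Lemma 2 is a duality of the type studied by Dupuis and Mao (2022). Our least favorable nulls combine the resisting oracle idea (Nemirovski and Yudin, 1983) with the convex potentials of Rockafellar (1966). Koehler et al. (2023) linked the efficiency of score matching estimators to isoperimetry, and Proposition 2(iii) is a counterpart for tests.

## 3 BACKGROUND

### 3.1 Score-Based Tests

Fix $L>0$. Let $\mathcal P_L$ be the set of positive probability densities $p$ on $\mathbb R^d$ for which

$$\psi_p(x):=\log p(x)+\tfrac L2\|x\|^2$$

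is finite and convex. Set $s_p(x)=\nabla\psi_p(x)-Lx$, using the subgradient of least norm where $\psi_p$ is not differentiable. Convexity says that

$$p(x)\,e^{a(x,y,s_p(x))}\le p(y),\qquad a(x,y,\sigma):=\langle\sigma,y-x\rangle-\tfrac L2\|y-x\|^2.\tag{2}$$

**Definition 1 (Score-based procedures).** Consider measurable procedures that receive an independent random seed and pairs $(X_t,\sigma_t)_{t\ge1}$. *Under the null $p'$*, the $X_t$ are i.i.d. from $p'$ and $\sigma_t=s_{p'}(X_t)$.

- An *e-variable for $n$ observations* is a nonnegative function of the seed and the first $n$ pairs, with expectation at most one under every null $p'\in\mathcal P_L$. For $n=1$ we call it a *payoff*.
- A *level-$\alpha$ test* is a stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ under every null $p'\in\mathcal P_L$.

Under the alternative, the $X_t$ are i.i.d. from $Q$ and $\sigma_t=s_p(X_t)$. The *e-power* of an e-variable $\mathcal E$ is $\mathbb E_Q\log\mathcal E$.

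Fixed-sample tests are included, and computation is unrestricted. A procedure may be tailored to $(P,Q)$, even by someone who knows the normalizing constant. We require only that its validity rest on the curvature bound alone.

The following assumption holds throughout.

**Assumption 1.** The function $\psi_p$ is $C^2$ with $\lambda I\preceq\nabla^2\psi_p\preceq\Lambda I$ for some $0<\lambda\le\Lambda<\infty$, and $D:=\mathrm{KL}(Q\|P)<\infty$. We write $q$ for the density of $Q$.

If $\|\nabla^2\log p\|_{op}\le\beta<L$, one may take $\lambda=L-\beta$ and $\Lambda=L+\beta$.

### 3.2 The Wasserstein Proximal Gradient Step

The cost $c$ is the slack in (2) on the logarithmic scale. It is also the Bregman divergence of $\psi_p$, so

$$\tfrac\lambda2\|x-y\|^2\le c(x,y)\le\tfrac\Lambda2\|x-y\|^2.$$

Write $\mathrm{Ent}(R)=\int r\log r$. If $Q$ has a finite second moment, completing the square in (1) gives

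$$\Gamma=\frac{\mathbb E_Q\|s_p\|^2}{2L}+\mathrm{Ent}(Q)-\inf_R\Big\{\mathrm{Ent}(R)+\frac L2W_2^2\big(R,(\mathrm{id}+s_p/L)_\#Q\big)\Big\}.$$

The minimizer is obtained from $Q$ by a gradient step along the score, followed by a proximal step for the entropy (Jordan et al., 1998). This is one iteration of the Wasserstein proximal gradient algorithm for sampling from $P$ (Wibisono, 2018; Salim et al., 2020). Thus $\Gamma$ is the progress of that iteration which (2) certifies.

## 4 OPTIMAL GOODNESS-OF-FIT BY BETTING

### 4.1 Transport Payoffs

**Definition 2 (Transport payoff).** A *transport kernel* is a nonnegative kernel $M(x,dy)$ such that $\int M(x,A)\,dx\le\mathrm{Leb}(A)$ for all Borel sets $A$. We set

$$S_M(x,\sigma)=\int e^{a(x,y,\sigma)}M(x,dy).$$

Mixtures and tensor products of transport kernels are transport kernels. An injective $C^1$ map $T$ gives the kernel $|\det\nabla T(x)|\,\delta_{T(x)}$, for which

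$$S_T(x,\sigma)=|\det\nabla T(x)|\exp\Big(\langle\sigma,T(x)-x\rangle-\tfrac L2\|T(x)-x\|^2\Big).$$

For $T=\mathrm{id}+\epsilon h$ with $h\in C_c^\infty$, we recover the Stein operator at first order, uniformly in $x$:

$$\log S_T(x,s_p(x))=\epsilon\big(\langle s_p(x),h(x)\rangle+\nabla\cdot h(x)\big)+O(\epsilon^2).\tag{3}$$

> **Algorithm 1: Sequential transport test**
>
> **Input:** level $\alpha$, bound $L$, score $s_p$, transport kernels $M_1,M_2,\ldots$
>
> Set $\mathcal K_0^j=1$ for all $j$. For $t=1,2,\ldots$:
> 1. Observe $X_t$ and set $\mathcal K^j_t=\mathcal K^j_{t-1}\,S_{M_j}(X_t,s_p(X_t))$.
> 2. If $\mathcal K_t:=\sum_j2^{-j}\mathcal K_t^j\ge1/\alpha$, reject and stop.

**Theorem 1 (Validity under the null).** *Every $S_M$ is a payoff. Under every null in $\mathcal P_L$, the wealth $\mathcal K_t$ is a nonnegative supermartingale, and Algorithm 1 is a level-$\alpha$ test.*

**Theorem 2 (E-power under the alternative).** *There are transport kernels $M_1,M_2,\ldots$, depending only on $d$, such that every $\log S_{M_j}$ is bounded below and, for every pair $(P,Q)$,*

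$$\sup_j\mathbb E_Q\log S_{M_j}\ge\Gamma,\qquad\liminf_{t\to\infty}\frac{\log\mathcal K_t}{t}\ge\Gamma\quad\text{a.s. under }Q.$$

### 4.2 Matching Upper Bounds

We first show that transport payoffs are nearly optimal among all payoffs, with no further assumption.

**Theorem 3 (Optimal payoff).** *The supremum over all payoffs satisfies*

$$\Gamma\le\sup_S\mathbb E_Q\log S\le\Gamma+1+\log^+D.$$

*If $P$ is log-concave and $Q$ has a finite second moment, it is also at most $\Gamma+2\sqrt\Gamma$.*

A general test can do more than multiply payoffs, since the scores at different observations together reveal part of the shape of $p$. The next theorem limits this gain. Suppose that $Q$ satisfies Talagrand's inequality

$$W_2^2(\nu,Q)\le2C\,\mathrm{KL}(\nu\|Q)\quad\text{for all }\nu.\tag{4}$$

This holds, for example, if $Q$ is $(1/C)$-strongly log-concave (Otto and Villani, 2000). Put $\kappa=C\Lambda^2/\lambda$.

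**Theorem 4 (Upper bound for all tests).** *Assume (4).*

*(i) Every e-variable $\mathcal E$ for $n$ observations satisfies*

$$\frac1n\mathbb E_Q\log\mathcal E\le\Gamma+2\sqrt{\kappa D\log n}+\frac{1+\log^+(nD)}n.$$

*(ii) Let $V=\mathrm{Var}_Q\log(q/p)$. If a level-$\alpha$ test has $\mathbb P_Q(\tau\le n)\ge3\epsilon>0$, then*

$$\log\frac1\alpha\le n\Big(\Gamma+2\sqrt{\kappa D\log(n/\epsilon)}\Big)+\sqrt{nV/\epsilon}+\log\frac1\epsilon.$$

Suppose that $\Gamma$, $D$ and $V$ are of order $d$, as when every coordinate is misspecified, and that $\kappa$ is bounded. Then the remainders are of lower order whenever $\log n=o(d)$.

For product models we obtain an exact limit, without assuming (4). Let $(P_\circ,Q_\circ)$ be a pair on $\mathbb R^m$ satisfying Assumption 1, with associated quantities $\Gamma_\circ$ and $D_\circ$. Take $P=P_\circ^{\otimes N}$ and $Q=Q_\circ^{\otimes N}$, so that $d=mN$. Validity is still required over all of $\mathcal P_L$. Fix $\epsilon\in(0,1)$, and let $\alpha^*_n$ be the infimum of the levels of tests with $\mathbb P_Q(\tau\le n)\ge\epsilon$.

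**Theorem 5 (Chernoff–Stein lemma for score-based tests).** *Let $N\to\infty$ and $n=n_N\ge1$.*

*(i) If $\log n=o(N)$, then*

$$\frac1{nN}\log\frac1{\alpha_n^*}\longrightarrow\Gamma_\circ.$$

*Algorithm 1 attains this limit with kernels that do not depend on $(P_\circ,Q_\circ)$.*

*(ii) Suppose that $Q_\circ$ has full support and a finite second moment. For every $\eta>0$ there is $b<\infty$ such that, if $n\ge e^{bN}$, the lower limit of the same quantity is at least $D_\circ-\eta$.*

Part (i) determines the optimal stopping time. Suppose that $n_\alpha=\log(1/\alpha)/(N\Gamma_\circ)$ tends to infinity subexponentially in $N$. With probability tending to one, Algorithm 1 stops by time $(1+o(1))n_\alpha$, and any level-$\alpha$ test is still running at time $(1-o(1))n_\alpha$.

Since $\Gamma_\circ<D_\circ$ whenever $Q_\circ\ne P_\circ$ (Proposition 2), part (ii) shows that $o(N)$ cannot be replaced by $O(N)$ in part (i).

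### 4.3 Additional Score Evaluations

A *$k$-query payoff* receives $X$ and its score. It then evaluates the score at $k-1$ further points, chosen adaptively and possibly at random. Its output must be nonnegative, with expectation at most one under every null in $\mathcal P_L$. Let

$$c_k(x,y)=\min\Big\{\sum_{i=0}^{k-1}c(x_i,x_{i+1}):x_0=x,\ x_k=y\Big\},$$

and define $\Gamma_k$ by (1) with $c_k$ in place of $c$.

**Theorem 6 (Optimal $k$-query payoff).** *The supremum over all $k$-query payoffs satisfies*

$$\Gamma_k\le\sup_S\mathbb E_Q\log S\le\Gamma_k+4+2k^2\log\big(k(D+3)\big).$$

### 4.4 Two-Sided Curvature Bounds

For $U\ge0$, let $\mathcal P_{L,U}$ consist of those $p'\in\mathcal P_L$ for which $\nabla\psi_{p'}$ is $(L+U)$-Lipschitz. For smooth densities this means $-LI\preceq\nabla^2\log p'\preceq UI$.

Thus $\mathcal P_{L,L}$ is the class of densities with an $L$-Lipschitz score. On this class, the derivation in Section 5 of Martinez-Taboada and Ramdas (2025) bounds their Stein kernel below by $-\|s_p\|(\|s_p\|+L)-L-2$. With that bound, their test is covered by the next result.

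**Proposition 1.** *Let $\Lambda\le L+U$. Theorem 4 also holds for procedures that are valid only over $\mathcal P_{L,U}$, with $\Gamma$ replaced by a number $\Gamma^U$ such that*

$$\Gamma\le\Gamma^U\le\Gamma+\frac{\Lambda D}{L+U}.$$

*If $P$ is log-concave and $U>0$, then $\Gamma^U\le(1+L/U)\Gamma$. If $P$ and $Q$ are Gaussian, then $\Gamma^U=\Gamma$.*

## 5 DERIVATION OF EXPLICIT RATES

### 5.1 General Bounds

Let $\mathcal I=\mathbb E_Q\|\nabla\log(q/p)\|^2$ be the Fisher divergence. The log-Sobolev constant of $P$ is the largest $\rho\ge0$ such that $2\rho D\le\mathcal I$ for all probability measures $Q=f^2P$ with $f\in C_c^\infty$.

**Proposition 2.**

*(i) If $Q\ne P$, then $0<\Gamma<D$.*

*(ii) If $q\in\mathcal P_{L'}$ with $L'<L$, then $\Gamma\le\mathcal I/(2(L-L'))$. Moreover, $2L\Gamma\to\mathcal I$ as $L\to\infty$.*

*(iii) If $\|\nabla^2\log p\|_{op}\le\beta$ and $L>2\beta$, then*

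$$\frac{\rho}{\rho+L+\beta}\le\inf_{Q:\,0<D<\infty}\frac\Gamma D\le\frac\rho{L-2\beta}.$$

In the setting of (iii), the score retains a fixed fraction of the likelihood ratio rate against all alternatives if and only if $P$ satisfies a log-Sobolev inequality.

### 5.2 Specific Examples

**Gaussian distributions.** Let $P=\mathcal N(0,A^{-1})$ with $A\prec LI$, and let $Q=\mathcal N(\mu,\Sigma)$. Put

$$F=I-A/L,\qquad\Sigma_0=F\Sigma F,\qquad G=\tfrac12\big(\Sigma_0^{1/2}+(\Sigma_0+4I/L)^{1/2}\big).$$

The proof of Proposition 1 shows that the map $T(x)=F\mu+G\Sigma_0^{-1/2}F(x-\mu)$ is optimal in (1), and that

$$\Gamma=\frac{\|A\mu\|^2+\operatorname{tr}(A\Sigma A)-\operatorname{tr}G^{-2}}{2L}+\frac12\log\frac{\det G^2}{\det\Sigma}.\tag{5}$$

For $A=\Sigma=I$ we have $c_k(x,y)=(L-1)\|x-y\|^2/(2k)$. By Jensen's inequality a translation is optimal, and so

$$\Gamma_k=\frac{k}{k+L-1}\,D.$$

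For large shifts, a bet therefore needs $L-1$ score evaluations to recover half of the likelihood ratio rate.

**Comparison with the sequential KSD.** Take $A=\Sigma=I$ and $d\ge3$, with the base kernel $k_0(x,y)=(1+\|x-y\|^2)^{-1/2}$ used by Martinez-Taboada and Ramdas (2025). Let $-M_p(x)$ be any lower bound on their Stein kernel $h_p(\cdot,x)$. By $\log(1+z)\le z$ and the law of large numbers, the conditional e-power of their bets is asymptotically at most $\mathrm{KSD}^2/\mathbb E_QM_p$. Here

$$\mathrm{KSD}^2=\|\mu\|^2\,\mathbb E\,k_0(X,X')\le\|\mu\|^2/\sqrt{2(d-2)}.$$

Since $h_p(-tx,x)\to-\|x\|$ as $t\to\infty$, we also have $\mathbb E_QM_p\ge\mathbb E_Q\|X\|\ge\sqrt{d-2}$. Their rate is thus at most $\|\mu\|^2/(\sqrt2(d-2))$. The translation $T(x)=x-\mu/L$ earns $\Gamma=\|\mu\|^2/(2L)$ in every dimension.

**Restricted Boltzmann machines.** For a Gaussian–Bernoulli machine with unit conditional variance, $\log p(x)+\|x\|^2/2$ is the logarithm of a finite sum of exponentials of affine functions. It is therefore convex with bounded Hessian. Algorithm 1 is valid with $L=1$ whatever the weights, and the curvature condition in Assumption 1 holds for every $L>1$.

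## 6 CONCLUSION

In high dimension, the evidence that a Stein test can extract from an observation equals the certified progress of one proximal gradient step towards the null. Transport payoffs collect this evidence. The rest of the Kullback–Leibler divergence requires more information about the model or exponentially many observations.

Three questions remain open. When $\Gamma$ is small compared with $\sqrt{\kappa D\log n}$, Theorem 4 does not determine the best sequential rate. Under two-sided curvature bounds, we have the exact rate for Gaussian pairs but only bounds in general. Finally, the universal kernels of Theorem 2 are not computationally efficient, and it would be useful to know when a near-optimal map can be learned online in polynomial time.

## A PROOFS

### A.1 Notation

Write $\psi=\psi_p$ and $s=s_p$, and let $f^*$ denote the convex conjugate of $f$. Under $\mathbb E_P$ and $\mathbb E_Q$, procedures receive the score $s$, and the seed is averaged out. For a cost $\gamma$ and a Borel function $v:\mathbb R^d\to\mathbb R$, put

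$$v^\gamma(x)=\inf_y\{v(y)+\gamma(x,y)\},\qquad\ell_\gamma(\nu)=\inf_{X\sim\nu}\{\mathrm{KL}(\mathrm{law}(Y)\|P)+\mathbb E\gamma(X,Y)\}.$$

We abbreviate $\ell_\gamma=\ell_\gamma(Q)$ and $\ell=\ell_c=D-\Gamma$. All our costs are continuous and nonnegative, and vanish on the diagonal. (For $c_k$, continuity follows because the minimizing paths are locally bounded.) Hence $v^\gamma$ is upper semicontinuous, $v^\gamma\le v$, and $0\le\ell_\gamma\le D$. Also $\ell_{\theta c}\ge\theta\ell$ for $\theta\in(0,1)$.

### A.2 Preliminary Results

Besides Ville's inequality, we use the following known facts.

**(F1) Gibbs variational principle.** We have $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$ whenever the right side is finite. For bounded $f$, equality holds at $\nu\propto e^f\mu$.

**(F2) Conjugacy.** A closed proper convex function is finite with an $H$-Lipschitz gradient if and only if its conjugate is $(1/H)$-strongly convex.

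**(F3) Generalized geodesics** (Ambrosio et al., 2008, Proposition 9.3.9). Let $X,Y,Z$ have finite second moments, and let $(Z,X)$ and $(Z,Y)$ be $W_2$-optimal couplings. Then $\theta\mapsto\mathrm{Ent}(\mathrm{law}((1-\theta)X+\theta Y))$ is convex on $[0,1]$.

**(F4) Hypercontractivity** (Bobkov et al., 2001, Theorem 2.1). Let $P$ have log-Sobolev constant $\rho>0$, and let $\gamma(x,y)=\|x-y\|^2/(2t)$. For bounded $v$, we have $\|e^{v^\gamma}\|_{L^{1+\rho t}(P)}\le\|e^v\|_{L^1(P)}$.

**(F5) HWI inequality** (Otto and Villani, 2000; Villani, 2009, Corollary 20.13). Let $\nabla^2\log p\preceq\beta I$, let $q/p$ be Lipschitz, and let $Q$ and $R$ have finite second moments. Then

$$D-\mathrm{KL}(R\|P)\le\sqrt{\mathcal I}\,W_2(Q,R)+\tfrac\beta2W_2^2(Q,R).$$

### A.3 Auxiliary Results

**Lemma 1 (Betting along a path).** *Let $(X,Y)$ be a coupling of $Q$ with a density $r$. Given an observation $x_0$, draw $x_k$ from the law of $Y$ given $X=x_0$, and choose $x_1,\ldots,x_{k-1}$ in any measurable way. For $p'\in\mathcal P_L$, let*

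$$S=\frac{q(x_0)}{r(x_k)}\exp\sum_{i<k}a\big(x_i,x_{i+1},s_{p'}(x_i)\big),$$

*with $S=0$ if $r(x_k)=0$. Then $\mathbb ES\le1$ when $x_0\sim p'$. If $p'=p$ and $x_0\sim Q$, then almost surely*

$$\log S=\log\frac qp(x_0)-\log\frac rp(x_k)-\sum_{i<k}c(x_i,x_{i+1}).\tag{6}$$

*Proof.* Iterating (2) gives $p'(x_0)S\le q(x_0)p'(x_k)/r(x_k)$. Hence $\mathbb ES\le\mathbb E[p'(Y)/r(Y)]\le1$. Identity (6) follows by telescoping the definition of $c$. ∎

**Lemma 2 (Duality).** *If $\mathbb E_Pe^v\le1$ and $v^\gamma\in L^1(Q)$, then $\mathbb E_Qv^\gamma\le\ell_\gamma$. Moreover, $\ell_\gamma$ is the supremum of $\mathbb E_Qv^\gamma$ over bounded $v$ with $\mathbb E_Pe^v=1$.*

*Proof.* The first claim follows from $v^\gamma(X)\le v(Y)+\gamma(X,Y)$ and (F1).

The map $\nu\mapsto\ell_\gamma(\nu)$ is convex, since couplings can be mixed. It is also weakly lower semicontinuous. Indeed, let $\nu_j\to\nu$ with $\ell_\gamma(\nu_j)$ bounded. Near-optimal couplings have second marginals of bounded divergence from $P$, so they are tight. Both terms of the objective are lower semicontinuous along a convergent subsequence.

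Extend $\ell_\gamma(\cdot)$ by $+\infty$ to finite signed measures. The Fenchel–Moreau theorem gives $\ell_\gamma=\sup_{\phi\in C_b}\{\mathbb E_Q\phi-\ell_\gamma^*(\phi)\}$.

Given $\phi$, let $u(y)=\sup_x\{\phi(x)-\gamma(x,y)\}$, which is bounded. The supremum may be restricted to rational $x$, so it has measurable near-maximizers. By (F1),

$$\ell_\gamma^*(\phi)=\sup_R\{\mathbb E_Ru-\mathrm{KL}(R\|P)\}=\log\mathbb E_Pe^u.$$

The function $v=u-\log\mathbb E_Pe^u$ then satisfies $\mathbb E_Pe^v=1$ and $v^\gamma\ge\phi-\ell^*_\gamma(\phi)$. ∎

The next lemma is the core of the converse. It builds a null that has the same score as $P$ on a prescribed set but gives that set more mass.

**Lemma 3 (Least favorable nulls).** *Let $w:\mathbb R^d\to\mathbb R$ be Borel, and let $A=\{w^c\ge0\}$. Every e-variable $\mathcal E$ for $n$ observations satisfies*

$$\mathbb E_P[\mathcal E;\,X_1,\ldots,X_n\in A]\le\big(\mathbb E_P\min(1,e^w)\big)^n.$$

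*If $\psi$ and $\psi+w$ are convex with $(L+U)$-Lipschitz gradients, it suffices that $\mathcal E$ be valid over $\mathcal P_{L,U}$.*

*Proof.* Assume that $A\ne\emptyset$. Let $\tilde\psi$ be the supremum of the affine minorants of $\min(\psi,\psi+w)$. For $x\in A$, the tangent $\psi-c(x,\cdot)$ of $\psi$ at $x$ is such a minorant. Thus

$$\psi-c(x,\cdot)\le\tilde\psi\le\psi.$$

So $\tilde\psi$ is finite and convex, and it has the same value and gradient as $\psi$ at every $x\in A$.

Let $\tilde p=\exp(\tilde\psi-L\|\cdot\|^2/2)$ and $Z=\int\tilde p$. Then $0<Z\le\mathbb E_P\min(1,e^w)$. The density $\tilde p/Z$ belongs to $\mathcal P_L$, and on $A$ it equals $p/Z$ and has score $s$. Validity under this null gives

$$1\ge Z^{-n}\,\mathbb E_P[\mathcal E;\,X_1,\ldots,X_n\in A].$$

For the last claim, note that $\tilde\psi^*=\max(\psi^*,(\psi+w)^*)$. A maximum preserves strong convexity, so (F2) gives $\tilde p/Z\in\mathcal P_{L,U}$. ∎

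**Lemma 4 (Concentration).** *Assume (4). Let $v^c\in L^1(Q)$ and $\delta\in(0,1)$, and put $\omega=((1-\delta)v)^c$. Then*

$$\mathbb E_Q\exp\Big(-\frac\delta\kappa\big(\omega-(1-\delta)\mathbb E_Qv^c\big)\Big)\le1.$$

*Proof.* Fix $x,x',y$, and write $r=\|x-x'\|$ and $u=\|y-x'\|$. The three-point identity for Bregman divergences gives

$$c(x,y)=c(x',y)+c(x,x')+\langle\nabla\psi(x')-\nabla\psi(x),y-x'\rangle\le c(x',y)+\tfrac\Lambda2r^2+\Lambda ru.$$

Since $v(y)\ge v^c(x)-c(x,y)$, we obtain

$$(1-\delta)v(y)+c(x',y)\ge(1-\delta)v^c(x)+\tfrac{\delta\lambda}2u^2-(1-\delta)\big(\tfrac\Lambda2r^2+\Lambda ru\big).$$

Minimizing over $u$ and using $\lambda\le\Lambda$ yields

$$\omega(x')\ge(1-\delta)v^c(x)-\frac{\Lambda^2r^2}{2\lambda\delta}.$$

With $g=-\delta\omega/\kappa$ and $f=-\delta(1-\delta)v^c/\kappa$, this reads $g(x')\le f(x)+\|x-x'\|^2/(2C)$.

We finish as in Bobkov and Götze (1999). For large $j$, let $\nu\propto e^g\mathbf 1\{|g|\le j\}Q$. Integrating against an optimal coupling and using (4) gives $\mathbb E_\nu g\le\mathbb E_Qf+\mathrm{KL}(\nu\|Q)$. Equivalently, $\log\mathbb E_Q[e^g;|g|\le j]\le\mathbb E_Qf$. Let $j\to\infty$. ∎

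**Lemma 5 (Scaling).** *If $P$ is log-concave and $Q$ has a finite second moment, then $D-\ell_{\theta c}\le\Gamma/\theta$ for $\theta\in(0,1)$.*

*Proof.* Take a coupling with a finite objective, and let $R=\mathrm{law}(Y)$ and $H=Y-X$. Then $R$ has a finite second moment. Since $|\log p|$ grows at most quadratically, all terms in the following identity are finite:

$$D-\mathrm{KL}(R\|P)-\mathbb Ec(X,Y)=\mathrm{Ent}(Q)-\mathrm{Ent}(R)+\mathbb E\langle s(X),H\rangle-\tfrac L2\mathbb E\|H\|^2.\tag{7}$$

We may assume that the coupling minimizes $\mathbb Ec$ given its marginals. The map $\nabla\psi$ is a bi-Lipschitz bijection, and

$$c(x,y)=\psi(y)+\psi^*(\nabla\psi(x))-\langle\nabla\psi(x),y\rangle.\tag{8}$$

Hence $(\nabla\psi(X),Y)$ is $W_2$-optimal. So is $(\nabla\psi(X),X)$, by convexity of $\psi$. Applying (F3), and (7) for the coupling $(X,X+\theta H)$, we get

$$\Gamma\ge\theta\Big(\mathrm{Ent}(Q)-\mathrm{Ent}(R)+\mathbb E\langle s(X),H\rangle-\tfrac{\theta L}2\mathbb E\|H\|^2\Big).$$

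Log-concavity gives $c(X,Y)\le L\|H\|^2/2$. By (7), the bracket is therefore at least $D-\mathrm{KL}(R\|P)-\theta\,\mathbb Ec(X,Y)$. Take the supremum over couplings. ∎

### A.4 Proofs of Main Theorems

**Proof of Theorem 1.** For $p'\in\mathcal P_L$, inequality (2) gives

$$\int p'(x)S_M(x,s_{p'}(x))\,dx\le\iint p'(y)M(x,dy)\,dx\le1.$$

Each $\mathcal K^j_t$ is thus a nonnegative supermartingale starting at one, and so is their mixture. Ville's inequality gives the level. ∎

**Proof of Theorem 2.** Let $\mathcal B$ be the set of Borel functions $B\ge0$ with $\int B(x,y)\,dx\le1$ for all $y$. Write $S_B$ for the payoff of the kernel $B(x,y)\,dy$. Choose a countable set $\mathcal B_0\subset\mathcal B$ that is dense in $\mathcal B$ for the norm of $L^1(dx\,e^{-\|y\|^2}dy)$. Let $(M_j)$ enumerate the kernels

$$\eta\,\delta_x+(1-\eta)B(x,y)\,dy,\qquad B\in\mathcal B_0,\quad\eta\in(0,1)\cap\mathbb Q.$$

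Their payoffs are $\eta+(1-\eta)S_B\ge\eta$.

*A good element of $\mathcal B$.* Take a coupling $\pi$ of $Q$ and some $R$ with objective at most $\ell+\epsilon$. Partition $\mathbb R^{2d}$ into countably many cubes on which $c$ oscillates by at most $\epsilon$. On each cube, replace $\pi$ by the product of the two marginals of its restriction, scaled to keep the same mass. This preserves $Q$ and $R$, adds at most $\epsilon$ to the cost, and gives $\pi$ a density.

Put $B(x,y)=\pi(x,y)/r(y)$, where $r(y)=\int\pi(x,y)\,dx$, with $B=0$ where $r\in\{0,\infty\}$. Under $Q$, the payoff $S_B$ is the conditional expectation, given $x_0$, of the variable in Lemma 1 with $k=1$. Jensen's inequality and (6) give $\mathbb E_Q\log S_B\ge\Gamma-2\epsilon$.

*Approximation.* Take $B_i\in\mathcal B_0$ converging to $B$. The functions $y\mapsto\int|B_i-B|\,dx$ are bounded by $2$ and tend to zero in $P$-probability. By (2),

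$$\mathbb E_P|S_{B_i}-S_B|\le\iint p(y)|B_i-B|\,dx\,dy\to0.$$

Along a subsequence that converges almost everywhere, Fatou's lemma gives

$$\liminf_i\mathbb E_Q\log\big(\eta+(1-\eta)S_{B_i}\big)\ge\Gamma-2\epsilon+\log(1-\eta).$$

This proves the first claim. The second follows from $\mathcal K_t\ge2^{-j}\mathcal K^j_t$ and the strong law of large numbers. ∎

**Proof of Theorem 3.** The lower bound is Theorem 2. For the upper bounds, fix $\theta\in(0,1)$ and a bounded $v$ with $\mathbb E_Pe^v=1$. Lemma 3 with $w=(v-t)/\theta$ gives

$$\mathbb E_P[S;\,v^{\theta c}(X)\ge t]\le\mathbb E_P\min(1,e^{(v-t)/\theta}).$$

Multiplying by $e^t$ and integrating over $t\in\mathbb R$ yields $\mathbb E_P[Se^{v^{\theta c}}]\le1/(1-\theta)$. By (F1) and Lemma 2,

$$\mathbb E_Q\log S\le D-\ell_{\theta c}+\log\frac1{1-\theta}.\tag{9}$$

We have $D-\ell_{\theta c}\le\Gamma+(1-\theta)D$. If $D>1$, take $1-\theta=1/D$. If $D\le1$, use $\mathbb E_Q\log S\le D$, which follows from (F1).

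In the log-concave case, Lemma 5 bounds the right side of (9) by $\Gamma+\Gamma/z+z$, where $z=\theta/(1-\theta)$. Take the infimum over $z>0$. ∎

**Proof of Theorem 4.** Fix $\delta\in(0,1)$ and a function $v$ with $\mathbb E_Pe^v\le1$ and $v^c\in L^1(Q)$. Let $\omega$ be as in Lemma 4, and put $W=\min_{i\le n}\omega(X_i)$. Jensen's inequality gives $\mathbb E_Pe^{(1-\delta)v}\le1$. Lemma 3 with $w=(1-\delta)v-t$ therefore gives

$$\mathbb E_P[\mathcal E;\,W\ge t]\le e^{-nt}\quad\text{for all }t\in\mathbb R.\tag{10}$$

*Part (i).* For $\theta\in(0,1)$, integrating (10) yields

$$\mathbb E_P[\mathcal Ee^{\theta nW^+}]\le1+\int_0^\infty\theta n\,e^{(\theta-1)nt}dt=\frac1{1-\theta}.$$

Lemma 4 and Jensen's inequality give $\mathbb E_QW\ge(1-\delta)\mathbb E_Qv^c-(\kappa/\delta)\log n$. Apply (F1), let $\mathbb E_Qv^c\to\ell$ by Lemma 2, and use $\ell\le D$. This gives

$$\mathbb E_Q\log\mathcal E\le n\Gamma+n\Big(\delta D+\frac\kappa\delta\log n\Big)+(1-\theta)nD+\log\frac1{1-\theta}.$$

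If $\kappa\log n\ge D$ or $nD\le1$, the claim follows from $\mathbb E_Q\log\mathcal E\le nD$. Otherwise, let $\delta\to\sqrt{(\kappa\log n)/D}$ and take $1-\theta=1/(nD)$.

*Part (ii).* Put $t=(1-\delta)\mathbb E_Qv^c-(\kappa/\delta)\log(n/\epsilon)$, and consider the event

$$\Omega=\Big\{\tau\le n,\quad W\ge t,\quad\sum_{i\le n}\log\frac qp(X_i)\le nD+\sqrt{nV/\epsilon}\Big\}.$$

By Lemma 4 and a union bound, the second condition fails with $Q$-probability at most $\epsilon$. By Chebyshev's inequality, so does the third. Hence $\mathbb P_Q(\Omega)\ge\epsilon$.

Since $\mathbf 1\{\tau\le n\}/\alpha$ is an e-variable, (10) gives $\mathbb P_P(\Omega)\le\alpha e^{-nt}$. Changing measure, we obtain

$$\epsilon\le\alpha\exp\big(nD-nt+\sqrt{nV/\epsilon}\big).$$

If $\kappa\log(n/\epsilon)<D$, let $\mathbb E_Qv^c\to\ell$ and take $\delta=\sqrt{\kappa\log(n/\epsilon)/D}$. Otherwise, repeat the argument with $v=0$ and $t=0$, for which $W\ge t$ always holds. ∎

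**Proof of Theorem 5.**

*Upper bound in (i).* Fix $\eta>0$ and put $\ell_\circ=D_\circ-\Gamma_\circ$. By Lemma 2, choose a bounded $v$ on $\mathbb R^m$ with $\mathbb E_{P_\circ}e^v=1$ and $\mathbb E_{Q_\circ}v^c\ge\ell_\circ-\eta$. Let $v_N$ be the sum of $v$ over the $N$ blocks. The cost is additive over blocks, so $v_N^c$ is the sum of $v^c$ over the blocks.

Put $t=N(\ell_\circ-2\eta)$. By Hoeffding's inequality, $Q(v_N^c<t)$ is exponentially small in $N$. As $\log n=o(N)$, all $n$ observations satisfy $v_N^c\ge t$ with probability tending to one. The log-likelihood ratio is a sum of $nN$ i.i.d. terms, so it is at most $nN(D_\circ+\eta)$ with probability tending to one.

Lemma 3 with $w=v_N-t$, followed by the change of measure used for Theorem 4(ii), gives

$$\epsilon-o(1)\le\alpha_n^*\exp\big(nN(\Gamma_\circ+3\eta)\big).$$

*Lower bound in (i).* Run Algorithm 1 with the kernels $M_j^{\otimes N}$, where $(M_j)$ is given by Theorem 2 on $\mathbb R^m$. Since $a$ is additive over blocks, $\log\mathcal K^j_n$ is a sum of $nN$ i.i.d. terms under $Q$. For some fixed $j$, their mean exceeds $\Gamma_\circ-\eta$. Thus $\log\mathcal K_n\ge nN(\Gamma_\circ-\eta)$ with probability tending to one.

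*Part (ii).* We use earlier observations as the intermediate points in Lemma 1. We may assume that $4\eta<D_\circ$.

For a ball $B\subset\mathbb R^m$, couple one block as follows: draw $Y\sim P_\circ(\cdot\mid B)$ if $X\in B$, and set $Y=X$ otherwise. The law $R$ of $Y$ satisfies

$$\mathrm{KL}(R\|P_\circ)=Q_\circ(B)\log\frac{Q_\circ(B)}{P_\circ(B)}+\int_{B^c}q_\circ\log\frac{q_\circ}{p_\circ},$$

which is at most $\eta$ for a large enough $B$. Fix $k$ with $\Lambda(\operatorname{diam}B+2\sqrt m)^2/(2k)\le\eta$, and partition $\mathbb R^m$ into cubes of side $1/k$.

At round $t$, let $x_0=X_t$ and draw $x_k$ block by block from this coupling. For $0<j<k$, look for an earlier observation $x_j$ each of whose blocks lies in the same cube as the corresponding block of $z_j=x_0+(j/k)(x_k-x_0)$. If all are found, let $S$ be as in Lemma 1; it uses only scores at observations. Otherwise let $S=0$. Multiply the wealth by $(1+S)/2$. By Lemma 1, the wealth is a supermartingale under every null. By the choice of $k$, a path that is found costs at most $\eta N$.

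Given $z_j$, an earlier observation matches it with probability $\exp(-\sum_{i\le N}\xi_i)$, where $\xi_i$ is minus the log-probability under $Q_\circ$ of the cube containing the $i$th block of $z_j$. The $\xi_i$ are i.i.d. and have a finite mean. Indeed, they are bounded when the block of $x_0$ lies in $B$, by full support. The remaining contribution is at most the entropy of the partition under $Q_\circ$, which is finite by the moment assumption.

Choose $b$ larger than these $k-1$ means. Uniformly in $t\ge n/N$, with probability tending to one, the path is found and (6) gives $\log S\ge N(D_\circ-3\eta)$. By Markov's inequality, the fraction of rounds in which this fails tends to zero in probability. Every factor of the wealth is at least $1/2$, so the log-wealth at time $n$ exceeds $nN(D_\circ-4\eta)$ with probability tending to one. Replace $\eta$ by $\eta/4$. ∎

**Proof of Theorem 6.** For the lower bound, apply Lemma 1 to a near-optimal coupling for $c_k$, with near-optimal rational intermediate points.

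For the upper bound, take a bounded $v$ with $\mathbb E_Pe^v=1$. Set $v_0=\max(v,0)$ and $v_{j+1}=v_j^c$. Then

$$\mathbb E_Pe^{v_0}\le2,\qquad v_0\ge v_1\ge\cdots\ge v_k\ge0,\qquad v_k\ge v^{c_k}.$$

*Grouping the queries.* Fix an integer $t\ge0$, and put $u_j=\min(v_j,t)$. For all $x$ and $y$,

$$u_{j+1}(x)\le u_j(y)+c(x,y).\tag{11}$$

Partition $\mathbb R^d$ into at most $(kt+1)^k$ cells according to the vector $(\lfloor ku_j\rfloor)_{1\le j\le k}$. The set $A_0=\{v_k\ge t\}$ is one cell, and we may assume that it is nonempty. A *pattern* is a list $(A_1,\ldots,A_{k-1})$ of nonempty cells. There are at most $(kt+1)^{k(k-1)}$ patterns.

*One null for each pattern.* Extend $c$ to sets by taking infima. On the vertices $0,\ldots,k-1$, give the edge $i\to i'$ the length $(c(A_i,A_{i'})-1/k)^+$. Let $h_i$ be the length of a shortest path from $0$ to $i$, and define

$$h(y)=\min_i\{h_i+c(A_i,y)\}.$$

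Each $\psi-c(A_i,\cdot)$ is a supremum of tangents of $\psi$. It is therefore finite, convex and continuous, and so is $\psi-h$. With $Z=\mathbb E_Pe^{-h}$, it follows that $p'=pe^{-h}/Z\in\mathcal P_L$.

Let $y\in A_i$. If $h_{i'}<h_i$, the edge $i'\to i$ has positive length, and so $h_{i'}+c(A_{i'},y)\ge h_i+1/k$. By continuity, $h_i\le h\le h_i+c(y,\cdot)$ near $y$. Thus $h(y)=h_i$ and $\nabla h(y)=0$. In particular, $s_{p'}=s$ on every $A_i$, and $p'=p/Z$ on $A_0$.

*Bounding $Z$.* Given $y$, take an index that attains $h(y)$, and a shortest simple path $0=i_0,\ldots,i_j$ to it, where $j\le k-1$. Let $b_l$ be the infimum of $u_{k-l}$ over $A_{i_l}$, so that $b_0=t$. By (11) and the definition of the cells, the edge $i_l\to i_{l+1}$ has length at least $b_l-b_{l+1}-2/k$. Also $c(A_{i_j},y)\ge b_j-v_0(y)$. Summing gives $h\ge t-v_0-2$, and hence $Z\le2e^{2-t}$.

*Summing over patterns.* Consider the event that $X\in A_0$ and that, in the run with score $s$, the $i$th additional query lies in $A_i$ for each $i$. On this event, the run with score $s_{p'}$ and the same seed is identical, by induction over the queries. Validity under $p'$ thus bounds the integral of $S$ over this event under $P$ by $Z$.

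Let $J=\lfloor v_k(X)\rfloor$ and $\Phi(t)=2e^2(kt+1)^{k(k-1)}(t+1)(t+2)$. Summing over patterns and then over $t$ gives

$$\mathbb E_P\big[Se^J/\Phi(J)\big]\le\sum_{t\ge0}\frac1{(t+1)(t+2)}=1.$$

We have $\mathbb E_Qv^{c_k}-1\le\mathbb E_QJ\le\mathbb E_Qv_0\le D+1$, where the last step uses (F1). The function $\log\Phi$ is concave and increasing, so (F1) gives

$$\mathbb E_Q\log S\le D-\mathbb E_Qv^{c_k}+1+\log\Phi(D+1).$$

Finally, $\log\Phi(D+1)\le3+2k^2\log(k(D+3))$. Lemma 2 completes the proof. ∎

### A.5 Proofs of the Propositions

**Proof of Proposition 1.** Let $\ell^U$ be the supremum of $\mathbb E_Qv^c$ over those $v$ for which $\mathbb E_Pe^v\le1$, $v^c\in L^1(Q)$, and $\psi+v$ is convex with an $(L+U)$-Lipschitz gradient. The choice $v=0$ and Lemma 2 give $0\le\ell^U\le\ell$. Set $\Gamma^U=D-\ell^U$.

For such $v$, the function $\psi+(1-\delta)v-t$ is also convex with an $(L+U)$-Lipschitz gradient. By the last claim of Lemma 3, the proof of Theorem 4 applies with $\ell^U$ in place of $\ell$.

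*The general bounds.* The first upper bound is trivial if $\Lambda=L+U$. Otherwise, let $\theta=1-\Lambda/(L+U)$. Given a bounded $v$ with $\mathbb E_Pe^v=1$, put

$$\chi=(1-\theta)\psi^*+\theta(\psi+v/\theta)^*,\qquad w=\chi^*-\psi.$$

The function $\chi$ is finite and $1/(L+U)$-strongly convex, so $\psi+w$ has the required regularity by (F2). Since $\chi(z)\ge\langle z,y\rangle-\psi(y)-v(y)$, we have $w\le v$.

By (8), every function $u$ satisfies $u^c=(\psi^*-(\psi+u)^*)\circ\nabla\psi$. Hence $w^c=\theta(v/\theta)^c=v^{\theta c}$. Lemma 2 now gives $\ell^U\ge\ell_{\theta c}\ge\theta\ell$, which is the first upper bound.

If $P$ is log-concave, we may take $\Lambda=L$ in this argument. Since (4) implies that $Q$ has a finite second moment, Lemma 5 gives $\Gamma^U\le\Gamma/\theta=(1+L/U)\Gamma$.

*The Gaussian case.* Translate so that $P$ is centered, and use the notation of Section 5.2. We have $G-(LG)^{-1}=\Sigma_0^{1/2}$ and $G^2\succ I/L$. So the density $r$ of $R=T_\#Q=\mathcal N(F\mu,G^2)$ belongs to $\mathcal P_{L,0}$.

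Let $v=\log(r/p)$. Up to a function of $x$, the sum $v(y)+c(x,y)$ equals $\log r(y)+\frac L2\|y-Fx\|^2$. This is strictly convex in $y$, and its gradient vanishes at $y=T(x)$. Therefore

$$\ell^U\ge\mathbb E_Qv^c=\mathrm{KL}(R\|P)+\mathbb E_Qc(X,T(X))\ge\ell.$$

Thus $\Gamma^U=\Gamma$ and $T$ is optimal. Formula (5) follows from (7), using $\mathbb E_Q\|T(X)-FX\|^2=\operatorname{tr}G^{-2}/L^2$. ∎

**Proof of Proposition 2.** Let $T=\mathrm{id}+\epsilon h$ with $h\in C_c^\infty$ and $\epsilon$ small. Then $T$ is a diffeomorphism, and the density $r$ of $T_\#Q$ satisfies $r(T(x))\det\nabla T(x)=q(x)$. By (6),

$$\mathbb E_Q\log S_T=D-\mathrm{KL}(T_\#Q\|P)-\mathbb E_Qc(X,T(X))\le\Gamma.\tag{12}$$

*Part (i).* If $\Gamma=0$, then (3) and (12), applied to $\pm h$, give $\int(q/p)\,\nabla\cdot(ph)=0$ for every $h\in C_c^\infty$. So $q/p$ has zero distributional gradient, and $Q=P$.

If $\Gamma=D$, there are couplings with $\mathrm{KL}(\mathrm{law}(Y_j)\|P)\to0$ and $\mathbb E\|X-Y_j\|^2\to0$. The laws of $Y_j$ then converge weakly to both $P$ and $Q$, so again $Q=P$.

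*Part (ii).* Let $v=\log(q/p)$. Applying (2) to $q$ with the constant $L'$ gives

$$v(y)+c(x,y)\ge v(x)+\langle s_q(x)-s(x),y-x\rangle+\tfrac{L-L'}2\|y-x\|^2.$$

Hence $v^c\ge v-\|s_q-s\|^2/(2(L-L'))$, and Lemma 2 gives the upper bound.

Next take $T=\mathrm{id}+h/L$ in (12). As $L\to\infty$,

$$L\,\mathbb E_Q\log S_T\to\mathbb E_Q\big[\langle s,h\rangle+\nabla\cdot h-\tfrac12\|h\|^2\big]=\mathbb E_Q\big[\langle s-s_q,h\rangle-\tfrac12\|h\|^2\big].$$

The integration by parts is valid because $q$ is locally Lipschitz. The supremum of the right side over $h\in C_c^\infty$ is $\mathcal I/2$, which proves the limit.

*Part (iii).* The lower bound is trivial if $\rho=0$. Otherwise, take $\Lambda=L+\beta$ and a bounded $v$ with $\mathbb E_Pe^v=1$. Since $c(x,y)\le\Lambda\|x-y\|^2/2$, (F4) gives $\mathbb E_P\exp((1+\rho/\Lambda)v^c)\le1$. By (F1) and Lemma 2, $(1+\rho/\Lambda)\ell\le D$, which is the lower bound.

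For the upper bound, let $Q=f^2P$ with $f\in C_c^\infty$. Take any coupling with a finite objective, and write $W=W_2(Q,\mathrm{law}(Y))$. By (F5) and $c(x,y)\ge(L-\beta)\|x-y\|^2/2$,

$$D-\mathrm{KL}(\mathrm{law}(Y)\|P)-\mathbb Ec(X,Y)\le\sqrt{\mathcal I}\,W-\tfrac{L-2\beta}2W^2\le\frac{\mathcal I}{2(L-2\beta)}.$$

Take the supremum over couplings, divide by $D$, and take the infimum over $f$. ∎
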